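# Streaming Codes over Multi-hop Relay Networks with Packet Errors: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of messages crosses a chain of $L$ relays, and each message must be decoded with zero error within $T$ time slots. Suppose that link $j$ erases at most $N_j$ packets in any $T+1$ consecutive slots. Domanovitz et al. showed that relays which react to the erasure pattern then lose only $O(\max_j N_j/T)$ in rate, provided $T\ge 2\sum_j N_j$. Their relays know which packets were hit. We ask what happens when they do not, because the packets are adversarially corrupted instead of erased.

The capacity is then zero for $T<2\sum_j N_j$. For $T\ge 78\sum_j N_j$, with unrestricted field size and packet length, we prove that it equals
$$1-\Theta\Big(\sqrt{\textstyle\sum_j N_j^2}\,\Big/\,T\Big),$$
where the implied constants are absolute. On identical links the rate loss therefore grows as the square root of the number of hops, while for state-independent codes it grows linearly. The converse covers all nonlinear, time-varying and adaptive codes. Under the same condition on $T$, we determine the rate loss within a constant factor for every length of the error window.

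## I. Introduction

Interactive applications cannot wait for retransmissions, so they rely on forward error correction with a deadline for every message. Codes of this kind, called streaming codes, were introduced for burst erasures in [2] and extended to sliding-window erasure channels in [3].

Fong et al. [4] studied them over a network with one relay. Their symbol-wise decode-and-forward (DF) scheme is *state-independent*: what the relay sends does not depend on the erasure pattern. Domanovitz, Khisti, Tan, Zhu and Apostolopoulos [1] treated any number of relays with a *state-dependent* scheme. Each relay forwards the symbols that arrived and regenerates the missing ones later. No relay waits for a whole block, and once the deadline is moderately long the rate is governed by the worst link alone. Later work obtained higher rates for one adaptive relay [5], [6] and analyzed random linear codes under i.i.d. erasures [7]. The growth of delay along chains of memoryless channels is studied in [8].

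The scheme of [1] depends on a special feature of erasures: a relay knows at once whether a packet is good. A corrupted packet can look valid until many later packets have arrived. On a single link this costs only a factor of two, since Bhatnagar and Kumar [9] showed that correcting $N$ errors per window is equivalent to correcting $2N$ erasures. On a chain, however, each relay must choose between waiting for verification and forwarding data that may be wrong. How much of the gain of state-dependent relaying survives when the state is hidden in this way?

We know of no earlier work on this question. The direct approaches are to decode at every relay, or to forward instantaneously and decode only at the destination. Both lose order $\sum_j N_j/T$ in rate, whereas the single-link bound forces only order $\max_j N_j/T$. We show that the correct order is given by the Euclidean norm of $(N_j)$.

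Sections I-A to I-D give the model, the known results, our theorems and an example. Section II proves the upper bound on the rate, and Section III presents the coding scheme. Section IV treats state-independent codes.

### A. Network Model

The nodes are a source $r_0$, relays $r_1,\dots,r_L$ and a destination $r_{L+1}$. Link $j\in\{1,\dots,L+1\}$ goes from $r_{j-1}$ to $r_j$. In slot $t\ge0$ the source obtains a message $s_t\in\mathbb F^k$, where $\mathbb F$ is a finite field. In that slot link $j$ has input $x^j_t\in\mathbb F^n$ and output $y^j_t\in\mathbb F^n$. As in [1], there is no feedback and no propagation delay.

Fix positive integers $N_1,\dots,N_{L+1}$, a deadline $T\ge1$ and a window length $W\in\{1,2,\dots\}\cup\{\infty\}$. A run of the network is *admissible* if, for every $j$, any $W$ consecutive slots contain at most $N_j$ slots with $y^j_t\ne x^j_t$. The erroneous values are arbitrary, and their positions are not revealed. For $W=\infty$, link $j$ makes at most $N_j$ errors in total. The cases $W=\infty$ and $W=T+1$ correspond to the two channel models of [1].

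We write
$$N_{\max}=\max_j N_j,\qquad \|N\|_2=\Big(\sum_j N_j^2\Big)^{1/2},\qquad \|N\|_1=\sum_j N_j .$$

### B. Standard Definitions and Known Results

**Definition 1.** A *streaming code* specifies $x^1_t$ as a function of $s_0,\dots,s_t$, and $x^{j+1}_t$ as a function of $y^j_0,\dots,y^j_t$ for $1\le j\le L$. It also specifies an estimate $\hat s_t$ as a function of $y^{L+1}_0,\dots,y^{L+1}_{t+T}$. These functions are arbitrary and may depend on $t$. The *rate* is $R=k/n$.

Allowing a different packet length on each link, as in [1], changes nothing, because short packets can be padded.

**Definition 2.** A code is *achievable* if $\hat s_t=s_t$ for all $t$ in every admissible run. The *capacity* $C$ is the supremum of the rates of achievable codes, over all $\mathbb F$, $k$ and $n$.

**Definition 3.** A code is *state-independent* if, in admissible runs, every $x^j_t$ is determined by the messages alone.

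We recall two results for comparison. On a single link with $2N_1<W\le T+1$, the capacity is $1-2N_1/W$, and it is attained by diagonally interleaving a maximum distance separable (MDS) code [9].

If the links erase packets instead, with $W\in\{T+1,\infty\}$ and $T\ge\|N\|_1$, the scheme of [1] approaches the rate
$$1-\frac{N_{\max}}{T+1-\|N\|_1+N_{\max}}\tag{1}$$
as the field grows. Adaptive relays can sometimes exceed (1) [5], but the worst link limits the rate to $1-N_{\max}/(T+1)$. The rate loss under erasures is thus $\Theta(N_{\max}/T)$ for $T\ge2\|N\|_1$.

### C. Main Results

Define
$$\Phi=\frac{N_{\max}}{\min\{T,W\}}+\frac{\|N\|_2}{\sqrt{TW}},$$
where the second term is zero for $W=\infty$. We first bound the rate from above.

**Theorem 1.** For all $L$, $N_1,\dots,N_{L+1}$, $T$ and $W$,
$$C\le 1-\min\Big\{\frac1{128},\ \frac{\Phi}{21}\Big\}.$$

We then give a scheme whose rate loss has the same order.

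**Theorem 2.** If $T\ge78\|N\|_1$, then $C\ge1-16\Phi$ for every $W$.

The condition on $T$ is within a constant factor of necessary, since $C=0$ for $T<2\|N\|_1$ (Lemma 1). For $W=T+1$ we have $\|N\|_2/(T+1)\le\Phi\le2\|N\|_2/T$, which gives the square-root law.

**Corollary 1.** If $W=T+1$ and $T\ge78\|N\|_1$, then
$$\frac{\|N\|_2}{22\,T}\le 1-C\le\frac{32\,\|N\|_2}{T}.$$
In particular, if every $N_j$ equals $N$, then $1-C=\Theta(N\sqrt{L+1}/T)$.

On long chains of identical links, this performance requires state-dependent relays.

**Theorem 3.** For all parameters, every achievable state-independent code has
$$R\le1-\min\Big\{\frac1{128},\ \frac{\|N\|_1}{27\,T}\Big\}.$$

The table gives the order of the optimal rate loss for $T\ge78\|N\|_1$.

| Links | Codes | Window | Rate loss |
|---|---|---|---|
| Erasures | all | $T+1$ or $\infty$ | $N_{\max}/T$ (from [1]) |
| Errors | all | $\infty$ | $N_{\max}/T$ |
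| Errors | all | $T+1$ | $\Vert N\Vert_2/T$ |
| Errors | state-independent | $T+1$ or $\infty$ | $\Vert N\Vert_1/T$ |

**Remark 1.** Two equivalences that hold on one link fail on a chain, each by an unbounded factor in the rate loss. An error is no longer worth any fixed number of erasures. Also, the model with finitely many errors is no longer equivalent to the model with window $T+1$.

### D. Motivating Example

The following count is informal and is not used in the proofs. Let every $N_j=1$ and $W=T+1$. If a fraction $\eta$ of each packet is parity, a relay can identify an error about $2/\eta$ slots after it occurs. If every relay waits that long, the deadline forces $\eta\approx2L/T$.

A relay could instead forward at once and send a correction, or *patch*, when it discovers an error. But then the last link carries about $L$ patches per window, and the loss is again of order $L/T$.

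Now let only every $m$-th relay wait. The patches catch up with the data there, are applied, and travel no further. The parity fraction is of order $L/(mT)$, and no link carries more than about $m$ patches per window. The total loss has order $(L/m+m)/T$, which is smallest at $m\approx\sqrt L$.

The converse shows that every code faces this tradeoff. For unequal $N_j$, the scheme also has to place the waiting times unevenly.

## II. Proof of the Upper Bound

The adversary will replace a few recent packets on every link by a fresh sample from their conditional distribution. Until the attack ends, no relay sees any change in the distribution of its input. We show that a relay must then either hold information back or spend link capacity on the adversary's randomness. Imitating another plausible transmission is a familiar device in converses for adversarial channels, for example [10]. Here the task is to show that the costs from many links add up.

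We begin with three elementary facts, proved in Appendix A.

**Lemma 1.** An achievable code of rate $R=1-\epsilon$ has the following properties.

(a) If $T<2\|N\|_1$, then $k=0$.

(b) $\epsilon\ge\min\{1,\ N_{\max}/\min\{W,T+1\}\}$.

(c) For every $j$ and $t$, a fixed function of $x^j_0,\dots,x^j_t$ returns $s_0,\dots,s_{t-T}$ in all admissible runs.

Fix an achievable code of rate $1-\epsilon$. We may assume $\epsilon\le1/128$, since otherwise there is nothing to prove. Lemma 1 gives
$$\|N\|_1\le T/2,\qquad N_{\max}\le\epsilon\min\{W,T+1\}.\tag{2}$$
In particular $\epsilon>0$. Set $g=\lfloor1/(16\epsilon)\rfloor$ and $w=gN_{\max}$. Then
$$g\ge8,\qquad \frac1{18}\le g\epsilon\le\frac1{16},\qquad w\le\frac W{16},\qquad w\le\frac T8.\tag{3}$$

We consider slots $0,\dots,M-1$ for a large $M$. Let $S=(s_0,\dots,s_{M-1})$ be uniformly distributed, and let $X^j_t$ be the random input of link $j$ in slot $t$. Entropies are taken to base $|\mathbb F|^n$. A packet thus has entropy at most $1$, and a message has entropy $R$.

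### A. Concealed Attacks

Let $w\le t_1<\dots<t_K<M$ satisfy $t_i\ge t_{i-1}+W+w$ for $i\ge2$. These times are chosen in Section II-C. We define distributions $\mathsf P_0,\dots,\mathsf P_K$ on runs of the network. Under $\mathsf P_0$ there are no errors. To obtain $\mathsf P_i$, keep the rules of attacks $1,\dots,i-1$ and add the following one.

**Attack $i$.** Let $t=t_i$, and let $\nu_j$ be the distribution of $X^j_{\le t}$ under $\mathsf P_{i-1}$. On each link $j$:

1. Divide the slots in $(t-gN_j,t]$ into $g$ blocks of $N_j$ consecutive slots, and choose one block uniformly at random.
2. Replace the packets of that block by a sample from $\nu_j$, conditioned on the actual inputs of the link in all other slots up to $t$.

Each attack uses fresh independent randomness on each link. The run is generated link by link, which is possible because the input of a link does not depend on errors on that link or on later links. Lemma 2 shows that the conditional distribution in step 2 is almost surely defined.

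An attack changes at most $N_j$ packets on link $j$, and packets changed by different attacks are more than $W$ slots apart. Every outcome is therefore admissible. A single attack is admissible for $W=\infty$ as well. By causality, attacks after the $i$-th affect no packet up to slot $t_i$.

When attack $i$ is fixed, we write $t=t_i$ and $X^j=X^j_{\le t}$. We write $\tilde X^j$ for $X^j$ after the replacement made by attack $i$ alone.

**Lemma 2.** Under $\mathsf P_i$,
$$S\to X^1\to\tilde X^1\to X^2\to\tilde X^2\to\cdots\to X^{L+1}\tag{4}$$
is a Markov chain. Each $X^j$ has distribution $\nu_j$. So does $\tilde X^j$, even conditionally on the block chosen on link $j$.

*Proof.* Earlier attacks read and alter only slots up to $t-w$, where $\tilde X^j$ and $X^j$ agree. Hence $X^{j+1}$ is obtained from $\tilde X^j$ by applying the earlier attacks on link $j$ and then the relaying functions of $r_j$. This is a random map whose randomness is independent of all preceding terms of (4), which proves the Markov property.

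Under $\mathsf P_{i-1}$ the same map is applied to $X^j$, so it carries $\nu_j$ to $\nu_{j+1}$. Resampling a fixed block from its conditional distribution preserves $\nu_j$. Since $X^1$ has distribution $\nu_1$, the remaining claims follow by induction on $j$. ∎

Define the unused capacity of link $j$ in one slot and in one attack window by
$$\delta_j(u)=1-H(X^j_u\mid X^j_{<u})\ge0,\qquad d_j(t)=\sum_{t-gN_j<u\le t}\delta_j(u).$$
Unused capacity and forwarded noise draw on the same budget.

**Lemma 3.** Under each $\mathsf P_i$, and for every $j$,
$$\sum_{u<M}\delta_j(u)+H(X^j_{<M}\mid S)\le\epsilon M+T.$$

*Proof.* The left side equals $M-I(S;X^j_{<M})$. By Lemma 1(c), the mutual information is at least $R(M-T)$. ∎

### B. The Cost of One Attack

Fix an attack, with time $t$. Put $d_j=d_j(t)$ and
$$U_j=H(s_0,\dots,s_t\mid X^j),\qquad \gamma_j=H(X^j\mid X^j_{\le t-w},S).$$
Thus $U_j$ is the message information that has not yet reached link $j$, and $\gamma_j$ is the noise sent into link $j$ during the attack. By (4) and Lemma 1(c),
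$$0\le U_1\le U_2\le\dots\le U_{L+1}\le T.\tag{5}$$
Messages after slot $t$ are independent of all messages and packets up to slot $t$. Hence (4) also gives
$$I(S;X^j\mid X^b)=H(S\mid X^b)-H(S\mid X^j)=U_b-U_j\qquad(j<b).\tag{6}$$

The next lemma says that the noise injected on link $j$ reaches link $b$, unless much information is held between the two links.

**Lemma 4.** For every link $b$ and every $J\subseteq\{1,\dots,b-1\}$,
$$\gamma_b\ge\sum_{j\in J}\Big(N_j-d_j-\frac{U_b-U_j+\gamma_j+N_j}{g}\Big).$$

*Proof.* Split $X^b=(V,Z)$, where $V=X^b_{\le t-w}$. For $j\le b$ let $G_j=H(Z\mid V,X^j)$. Then $G_b=0$, and (4) gives $G_1\le H(Z\mid V,S)=\gamma_b$. It suffices to show that each difference $G_j-G_{j+1}$, $j<b$, is nonnegative and is at least the $j$-th summand.

Fix $j<b$, and write $X=X^j$ and $\tilde X=\tilde X^j$. Let $E\in\{1,\dots,g\}$ be the block chosen on link $j$. Let $\tilde X_{[e]}$ denote block $e$ of $\tilde X$, and let $\tilde X_{-e}$ denote all its other packets.

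By Lemma 2, $E$ is independent of $\tilde X$. The pair $(V,Z)$ is generated from $\tilde X$ with randomness independent of $(X,E,\tilde X)$. So $E$ is independent of $(\tilde X,V,Z)$. Moreover, given $E=e$, the variable $\tilde X_{-e}$ is part of $X$, and $X\to\tilde X_{-e}\to(V,Z)$ is a Markov chain. Therefore
$$G_j\ge H(Z\mid V,X,E)=\frac1g\sum_{e=1}^gH(Z\mid V,\tilde X_{-e}).$$
By (4), $G_{j+1}\le H(Z\mid V,\tilde X)$. Subtracting, we obtain
$$
\begin{aligned}
G_j-G_{j+1}&\ge\frac1g\sum_e I(Z;\tilde X_{[e]}\mid \tilde X_{-e},V)\\
&=\frac1g\sum_e\Big[H(\tilde X_{[e]}\mid\tilde X_{-e},V)-H(\tilde X_{[e]}\mid\tilde X_{-e},X^b)\Big].
\end{aligned}\tag{7}
$$
In particular the difference is nonnegative. We bound the two terms in turn, writing $A=X_{\le t-w}=\tilde X_{\le t-w}$.

**First term.** The variable $V$ is a function of $A$ and of the randomness of earlier attacks on links $j,\dots,b-1$. That randomness is independent of $\tilde X$, and $A$ is part of $\tilde X_{-e}$. So the conditioning on $V$ can be dropped.

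Since $\tilde X$ has distribution $\nu_j$, its $g$ blocks have joint entropy $gN_j-d_j$ given the preceding packets. Any $g-1$ blocks have entropy at most $(g-1)N_j$. Hence
$$H(\tilde X_{[e]}\mid\tilde X_{-e},V)=H(\tilde X_{[e]}\mid\tilde X_{-e})\ge N_j-d_j.\tag{8}$$

**Second term.** We drop conditioning and apply the chain rule, as in Han's inequality [11]:
$$\sum_eH(\tilde X_{[e]}\mid\tilde X_{-e},X^b)\le\sum_eH(\tilde X_{[e]}\mid\tilde X_{[1]},\dots,\tilde X_{[e-1]},A,X^b)\le H(\tilde X\mid A,X^b).$$
Since $E$ is independent of $(\tilde X,X^b)$,
$$
\begin{aligned}
H(\tilde X\mid A,X^b)&=H(\tilde X\mid A,X^b,E)\\
&\le H(X\mid A,X^b)+H(\tilde X\mid X,E)\\
&\le I(S;X\mid A,X^b)+H(X\mid A,S)+N_j\\
&\le U_b-U_j+\gamma_j+N_j.
\end{aligned}\tag{9}
$$
The last step uses (6) and the inequality $I(S;X\mid A,X^b)\le I(S;X\mid X^b)$, which holds because $A$ is a function of $X$. Substituting (8) and (9) into (7) completes the proof. ∎

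### C. Proof of Theorem 1

By (2), $N_{\max}/\min\{T,W\}\le2\epsilon$. This settles the case $W=\infty$. For finite $W$ it remains to show that
$$\|N\|_2\le19\,\epsilon\sqrt{TW}.\tag{10}$$

**Choice of the attack times.** An adaptive code may add redundancy after it detects an attack, so the adversary waits until the redundancy is low. Let $D(t)=\sum_jN_jd_j(t)$. Starting from slot $w$ if $i=1$, and from slot $t_{i-1}+W+w$ otherwise, let $t_i$ be the first slot at which
$$D(t)\le\|N\|_2^2/8\quad\text{under }\mathsf P_{i-1}.\tag{11}$$
Stop when there is no such slot below $M$, and let $K$ be the number of attacks. Call a slot *rejected* if it was examined and failed (11).

By Lemma 2, adding an attack at time $t'$ preserves the distribution of each $X^j_{\le t'}$. So at every examined slot, $D(t)$ has the same value under $\mathsf P_K$ as when the slot was examined. Under $\mathsf P_K$, Lemma 3 gives
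$$\sum_{w\le t<M}D(t)\le\sum_jN_j\cdot gN_j\,(\epsilon M+T)=g\|N\|_2^2(\epsilon M+T).$$
Thus at most $8g(\epsilon M+T)\le M/2+8gT$ slots are rejected. Every other slot lies in $[0,w)$ or in some $[t_i,t_i+W+w)$. Hence
$$K(W+w)\ge M/2-8gT-w.$$
In particular $K\ge1$ for large $M$. Setting $\Gamma=(\epsilon M+T)/K$, we obtain
$$\limsup_{M\to\infty}\Gamma\le2\epsilon(W+w)\le\tfrac{17}8\epsilon W.\tag{12}$$

**Averaging over attacks.** Let a bar denote the average over the $K$ attacks. The intervals $(t_i-w,t_i]$ are disjoint, so the chain rule and Lemma 3 give $\bar\gamma_j\le\Gamma$ for every $j$. By (11), $\sum_jN_j\bar d_j\le\|N\|_2^2/8$. The numbers $\bar U_j$ satisfy (5). Put
$$a_j=N_j-\bar d_j-\frac{\Gamma+N_j}{g}\le N_j.$$
Averaging Lemma 4 gives, for all $b$ and all $J\subseteq\{1,\dots,b-1\}$,
$$\Gamma\ge\sum_{j\in J}\Big(a_j-\frac{\bar U_b-\bar U_j}{g}\Big).\tag{13}$$

**Summing over links.** Write $z^+=\max\{z,0\}$, and for real $u\ge0$ define
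$$f(u)=\sum_{j:\ \bar U_j\le u}\Big(a_j-\frac{u-\bar U_j}{g}\Big)^+.$$
If the sum is nonempty, let $b$ be its largest index. The term $j=b$ is at most $N_{\max}$. Since $u\ge\bar U_b$, inequality (13) bounds the sum of the other positive terms by $\Gamma$. So $f(u)\le\Gamma+N_{\max}$.

The $j$-th term vanishes outside $[0,T+w]$ and has integral $g(a_j^+)^2/2$. Also $(a_j^+)^2\ge N_j^2-2N_j(N_j-a_j)$. Integrating $f$ and using $g\ge8$, we get
$$
\begin{aligned}
(T+w)(\Gamma+N_{\max})&\ge\frac g2\Big(\|N\|_2^2-2\sum_jN_j\bar d_j-\frac2g\big(\Gamma\|N\|_1+\|N\|_2^2\big)\Big)\\
&\ge\frac g4\|N\|_2^2-\Gamma\|N\|_1.
\end{aligned}
$$
By (2) and (3), $T+w+\|N\|_1\le\frac{13}8T$ and $N_{\max}\le\epsilon W$. Letting $M\to\infty$ and using (12),
$$\frac{\|N\|_2^2}{72\epsilon}\le\frac g4\|N\|_2^2\le\Big(\frac{13}8\cdot\frac{17}8+\frac98\Big)\epsilon TW<5\epsilon TW.$$
Thus $\|N\|_2^2<360\,\epsilon^2TW$, which gives (10). Hence $\Phi\le21\epsilon$. ∎

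## III. State-Dependent Forward-and-Patch

In our scheme a relay forwards data before verifying it, as in cut-through switching [12], and repairs its mistakes afterwards. Acting on tentative information and correcting it later also underlies the network protocol of [13]. The use of a header whose size does not grow with the field comes from [1]. The design problem is to decide where the data waits for the patches.

**Proposition 1.** Let $W$ be finite. Let $g\ge3$ and $\Lambda$ be integers with $gN_{\max}\le W$, $N_{\max}\le\Lambda\le\|N\|_1$ and $6\Lambda<W$. If
$$T\ge39\|N\|_1+g\Big(\frac{\|N\|_2^2}{\Lambda}+N_{\max}\Big),\tag{14}$$
then $C\ge(1-2/g)(1-6\Lambda/W)$.

In this section $g$ is a free parameter. We prove the proposition in the next three subsections and then choose $g$ and $\Lambda$.

### A. Coding on One Link

Let $\kappa$ be a common multiple of the numbers $(g-2)N_j$. Take $|\mathbb F|\ge gN_{\max}$, so that the MDS codes below exist. They are applied to vectors coordinate by coordinate.

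Traffic consists of *cells*. A *data cell* holds $3\kappa$ message symbols, possibly with errors. A *patch cell* holds $\kappa$ symbols. Each cell also has a *tag*, specified in Section III-C.

In every slot, node $r_{j-1}$ *starts* exactly $W$ cells on link $j$, using empty cells when necessary. A cell started in slot $u$ is turned into $3N_j$ fragments of $\kappa/N_j$ symbols, which are sent in slots $u,\dots,u+3N_j-1$. A data cell is simply cut into fragments. A patch cell is cut into $N_j$ pieces, and these are encoded with a $(3N_j,N_j)$ MDS code.

Each packet has three parts.

- The *payload* holds one fragment of each of the $3N_jW$ cells in progress. It has $3W\kappa$ symbols.
- The *parity* is obtained by cutting each payload into $(g-2)N_j$ equal pieces and diagonally interleaving a systematic $(gN_j,(g-2)N_j)$ MDS code. Each codeword has one piece in each of $gN_j$ consecutive packets.
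- The *header* is one field symbol that lists the tags of the cells in progress.

Before slot $0$ all cells are empty and all payloads are zero. The packet length is the same on every link:
$$n=\frac{g}{g-2}\,3W\kappa+1.\tag{15}$$

**Lemma 5.** In an admissible run, a cell started on link $j$ in slot $u$ is available at $r_j$ in slot $u+3N_j$. Its tag is correct, and so is its content if it is a patch cell. By slot $u+gN_j$, node $r_j$ knows the difference between the received and the sent payload of slot $u$.

*Proof.* Both MDS codes have minimum distance $2N_j+1$. Each codeword spans at most $gN_j\le W$ consecutive slots, so it suffers at most $N_j$ errors. Each tag is repeated in $3N_j$ consecutive headers and is recovered by majority vote. ∎

If the payload of slot $u$ was corrupted, then $r_j$ issues a *patch* in slot $u+gN_j$. The patch consists of $3W$ patch cells holding the difference between the received and the sent payload.

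Define the *local time* of $r_j$ as the slot number minus $3(N_1+\dots+N_j)$. In local time, cells cross links with no delay. If a data cell is started on link $j$ at local time $v$, then every patch for an error that hits it on this link is issued at a local time in $[v,v+gN_j]$. All times below are local.

### B. Segments and Waiting Times

Call $N_j$ the *weight* of link $j$. Divide the chain greedily into consecutive *segments* $1,\dots,m$, each of weight at most $\Lambda$. Two adjacent segments together weigh more than $\Lambda$, so
$$m\le2\|N\|_1/\Lambda+1\le3\|N\|_1/\Lambda.\tag{16}$$
Let $\sigma(j)$ be the segment that contains link $j$.

We define cumulative waiting times $0=h_1\le h_2\le\dots\le h_{m+1}$ recursively. Once $h_{\sigma(j)}$ is defined, put $z_j=h_{\sigma(j)}+gN_j$. The patches of link $j$ will be applied when the cumulative wait reaches $z_j$. For $\sigma<m$, let $h_{\sigma+1}$ be the least integer $h\ge h_\sigma$ such that
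$$\sum_{j:\ \sigma(j)\le\sigma,\ z_j>h}N_j\le\Lambda.\tag{17}$$
Finally let $h_{m+1}=h_m+gN_{\max}$, so that $z_j\le h_{m+1}$ for all $j$.

**Lemma 6.** $h_{m+1}\le g(\|N\|_2^2/\Lambda+N_{\max})$.

*Proof.* By minimality in (17), every integer in $[0,h_m)$ lies in intervals $[h_{\sigma(j)},z_j)$ whose links have total weight greater than $\Lambda$. The interval of link $j$ contains $gN_j$ integers. Summing over the integers gives $\Lambda h_m\le\sum_jN_j\cdot gN_j$. ∎

Put $Q=6\Lambda$ and $\theta_\sigma=2Q(\sigma-1)+h_\sigma$. The nodes operate as follows.

1. The source cuts $s_t$ into $W-6\Lambda$ data cells, so that $k=3\kappa(W-6\Lambda)$. These cells *enter* segment $1$ at time $t$.
2. A patch issued by $r_j$ enters segment $\sigma(j)$, at node $r_j$, at the time it is issued.
3. On each link, the sender starts as many waiting cells as it can, up to $W$ per slot. Cells that entered the current segment earlier go first. Data cells are forwarded as received.
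4. The last node of segment $\sigma$ *keeps* a patch of link $j$ if $z_j\le h_{\sigma+1}$. Otherwise the patch enters segment $\sigma+1$ exactly $Q$ slots after it entered segment $\sigma$.
5. At time $t+\theta_{\sigma+1}$, the last node of segment $\sigma$ subtracts from the data cells of $s_t$ the corresponding entries of all patches it has kept. The cells then enter segment $\sigma+1$. If $\sigma=m$, they form the estimate $\hat s_t$.

### C. Proof of Proposition 1

We use a standard type of bound from network calculus [14]. It is proved in Appendix B.

**Lemma 7.** Consider an initially empty segment that operates by rule 3. Suppose that, for every $u\ge1$, at most $W(u+Q)$ cells enter it during any $u$ consecutive times, counting all its nodes together. Then a cell that enters at time $v$ reaches the last node by time $v+Q$.

**The schedule is feasible.** We argue by induction on $\sigma$. The patches entering segment $\sigma$ come from its own links and from earlier links with $z_j>h_\sigma$. Each of these two groups has weight at most $\Lambda$, the second by (17).

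The patches of link $j$ enter segment $\sigma$ at a fixed offset from the errors that caused them. So at most $N_j(u/W+1)$ of them enter in any $u$ consecutive times. The total number of cells entering in that period is at most
$$(W-6\Lambda)u+3W\cdot2\Lambda\Big(\frac uW+1\Big)=W(u+Q).$$
Lemma 7 applies. Since $\theta_{\sigma+1}-\theta_\sigma\ge Q$, every cell reaches the last node by the time at which rule 4 or 5 passes it on.

**Every error is removed.** Suppose that an error on link $j$ hits a data cell of $s_t$. This cell was started on link $j$ by time $t+\theta_{\sigma(j)}+Q$. The patch is therefore issued by time $t+\theta_{\sigma(j)}+Q+gN_j$.

The patch is kept at the end of the first segment $\sigma\ge\sigma(j)$ with $z_j\le h_{\sigma+1}$. It arrives there by time
$$t+\theta_{\sigma(j)}+gN_j+(\sigma-\sigma(j)+2)Q.$$
This is at most $t+\theta_{\sigma+1}$, because
$$\theta_{\sigma+1}-\theta_{\sigma(j)}=2Q(\sigma-\sigma(j)+1)+h_{\sigma+1}-h_{\sigma(j)}$$
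and $h_{\sigma+1}-h_{\sigma(j)}\ge gN_j$. So the patch is in time for rule 5.

The value of a data symbol is always its true value, plus the errors it has suffered, minus the patch entries applied to it. Each error is subtracted exactly once. Hence $\hat s_t=s_t$.

**Delay.** In actual slots, the decoding delay is
$$3\|N\|_1+\theta_{m+1}=3\|N\|_1+12\Lambda m+h_{m+1}.$$
By (16), Lemma 6 and (14), this is at most $T$.

**Header and rate.** A tag records the type of the cell and its entry time into the current segment. For a data cell, it also identifies the message symbols carried. For a patch cell, it records the link of origin and the message symbol, if any, to which each entry refers. The issuing node knows these symbols from the tags it has already received.

Every time index in a tag is within $T$ of the time at which the cell is started, and is stored relative to that time. The number of possible headers is thus bounded independently of $\mathbb F$, and a header fits in one symbol once $\mathbb F$ is large enough. By (15), the rate tends to $(1-2/g)(1-6\Lambda/W)$ as $\kappa\to\infty$. ∎

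### D. Proof of Theorem 2

First let $W$ be finite. We may assume $\Phi<1/16$. Choose
$$g=\Big\lfloor\frac1{4\Phi}\Big\rfloor,\qquad \Lambda=\min\Big\{\|N\|_1,\ \max\big\{N_{\max},\ \lceil\|N\|_2\sqrt{W/T}\,\rceil\big\}\Big\}.$$
Then $g\ge4$ and $g\ge1/(5\Phi)$. Also
$$N_{\max}\le\Lambda\le N_{\max}+\|N\|_2\sqrt{W/T}\le W\Phi,$$
so $6\Lambda<W$ and $gN_{\max}\le W/4$.

If $\Lambda=\|N\|_1$, then $\|N\|_2^2/\Lambda\le N_{\max}$. Otherwise $\|N\|_2^2/\Lambda\le\|N\|_2\sqrt{T/W}$. Both bounds are at most $T\Phi$. Hence
$$g\Big(\frac{\|N\|_2^2}\Lambda+N_{\max}\Big)\le2gT\Phi\le\frac T2,$$
and (14) follows from $T\ge78\|N\|_1$. Proposition 1 gives
$$1-C\le\frac2g+\frac{6\Lambda}W\le10\Phi+6\Phi.$$

A code that is achievable for a finite window is also achievable for $W=\infty$. Letting the finite window grow proves the remaining case. ∎

## IV. State-Independent Codes

*Proof of Theorem 3.* Assume $\epsilon=1-R\le1/128$, and use the notation of Section II. Under $\mathsf P_0$, Lemma 3 gives
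$$\sum_{w\le t<M}\ \sum_jd_j(t)\le g\|N\|_1(\epsilon M+T).$$
Since $g\epsilon\le1/16$, for large $M$ some $t\in[w,M)$ has $\sum_jd_j(t)\le\|N\|_1/8$. Make a single attack at this time.

State-independence gives $\gamma_j=0$ for all $j$. Lemma 4 with $b=j+1$ and $J=\{j\}$ then reads
$$U_{j+1}-U_j\ge(g-1)N_j-gd_j.$$
Sum over $j\le L$, and use (5) and $g\ge8$:
$$T\ge(g-1)\big(\|N\|_1-N_{L+1}\big)-\frac g8\|N\|_1\ge\frac34g\|N\|_1-w.$$
By (3), $\frac98T\ge\|N\|_1/(24\epsilon)$, that is, $\epsilon\ge\|N\|_1/(27T)$. ∎

For $W\ge T$ and $T\ge3\|N\|_1$, message-wise DF attains this order. Take $q=\lfloor T/\|N\|_1\rfloor$, use a diagonally interleaved $(qN_j,(q-2)N_j)$ MDS code on link $j$, and decode it with delay $qN_j$. The code is state-independent, and its rate loss is $2/q\le3\|N\|_1/T$.

## V. Concluding Remarks

For $T\ge78\|N\|_1$ and window $T+1$, hiding the channel state from the relays changes the order of the rate loss from $N_{\max}/T$ to $\|N\|_2/T$. State-dependent relaying still helps by an unbounded factor, since state-independent codes lose order $\|N\|_1/T$.

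We have not optimized the constants, and the sharp constant in Corollary 1 remains open. So does the order of the loss for $2\|N\|_1\le T<78\|N\|_1$. Our converse uses the zero-error requirement, since its errors may depend on packets sent later in the attack window. It makes no claim about randomized codes facing an adversary that sees only the past.

## Appendix A: Proof of Lemma 1

**(a)** Suppose $k\ge1$, and take two message sequences that differ in $s_0$. We build one run for each, link by link. Put $\tau_j=2(N_1+\dots+N_{j-1})$. Suppose that the inputs of link $j$ agree in the two runs before slot $\tau_j$, which holds trivially for $j=1$.

In the first run, replace the $N_j$ packets starting at slot $\tau_j$ by those sent in the second run. In the second run, replace the following $N_j$ packets by those sent in the first. The outputs of link $j$ now agree before slot $\tau_{j+1}$, and so do the inputs of the next link.

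Both runs are admissible. The destination sees the same packets in both before slot $2\|N\|_1$. Decoding $s_0$ therefore requires $T\ge2\|N\|_1$.

**(b)** We use the periodic-pattern argument of [3]. Take $j$ with $N_j=N_{\max}$, and let the other links be error-free. Put $P=\min\{W,T+1\}$. Delete the first $\min\{N_j,P\}$ inputs of link $j$ in every period of $P$ slots.

Given $s_0,\dots,s_{t-1}$, we can recompute all inputs of link $j$ before slot $t$. Fill the deleted inputs in slots $t,\dots,t+T$ with zeros. The resulting error pattern is admissible: by periodicity if $P=W$, and because it has at most $N_j$ errors in total if $P=T+1$. Simulating the downstream nodes therefore yields $s_t$.

By induction, the undeleted packets in the first $M+T$ slots determine the first $M$ messages. Counting and letting $M\to\infty$ gives $R\le1-\min\{N_j,P\}/P$.

**(c)** Remove all errors on links $j,\dots,L+1$. The run remains admissible, and the input of link $j$ is unchanged. In the new run, everything that the destination receives up to slot $t$ is a fixed function of $x^j_0,\dots,x^j_t$. ∎

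## Appendix B: Proof of Lemma 7

Call a cell *old* if it enters by time $v$, and ignore cells that enter at the last node. Old cells have priority over all others.

Suppose that an old cell is still waiting for some link at the end of a time step. Then that link carried $W$ old cells in this step. Links have no delay in local time, so every later link of the segment also carried $W$ old cells. Hence $W$ old cells reached the last node in this step.

Now suppose that an old cell is waiting at the end of step $v+Q$. Let $v_0\le v$ be the earliest time such that some old cell is waiting at the end of each of the steps $v_0,\dots,v+Q$. During these steps $W(v-v_0+1+Q)$ old cells reach the last node, and at least one more remains. No old cell was waiting at the end of step $v_0-1$, so all of them entered during the $v-v_0+1$ steps $v_0,\dots,v$. This contradicts the hypothesis. ∎
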